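# Isotropic Random Search with Gaussian Measurement Noise: A Square-Root Law for Every Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**— Random search perturbs points it has already found and keeps those that measure well. We bound how fast this can work under Gaussian measurement noise. The acceptance rule, step sizes, allocation of measurements, and memory are arbitrary, but the perturbations must be isotropic and the algorithm may not use their directions. Let the dimension be $p\ge4$, let the loss be $G$-Lipschitz in the direction from the origin, and put $I=NG^2/(p\sigma^2)$ for $N$ measurements of variance $\sigma^2$. We prove that a set of directions that one blind sample hits with probability $V$ is hit by the output with probability at most $Ce^{28\sqrt I}V^{1/25}$. The information gained is therefore $O(\sqrt I)$, for every such loss. This order is attained on every loss on the unit sphere whose first three derivatives are bounded by $G$ and whose average gradient norm is comparable to $G$, provided $\sigma\ge G/\sqrt p$ and $I$ lies between a constant and a small multiple of $p^2$. On each of these losses, improving on the average by $zG/\sqrt p$, for $z$ between a constant and a small multiple of $\sqrt p$, costs the best random search $I\asymp z^4$. A method that may move only part of the way to a candidate needs $I\asymp z^2$.

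## I. Introduction

Random search is attractive when the only information about a loss function comes from noisy measurements of its value. It needs no model and no gradient: a candidate is generated, measured, and kept or discarded [1, Chap. 2]. Zhou and Spall [2], building on [3], prove convergence and obtain rates for blind random search with averaging and thresholding. Their rates are expressed through the probability that one blind sample is nearly optimal. They regard rates as a basis for comparing algorithms, as in [4], and name local random search and simulated annealing as the next methods to study. This suggests a question about the whole family. By how much can any random search, with a given number of noisy measurements, improve on the success probability of a blind sample?

For blind candidates, Chia and Glynn [5] and Carpentier and Valko [6] study how to divide the measurements. For simulated annealing with noise, convergence is studied in [7], [8]. Lower bounds are harder once candidates are derived from earlier points. Jägersküpper [9] proves such bounds for isotropic sampling with exact evaluations, and Lehre and Witt [10] introduce a related model on bit strings. With noise, Astete-Morales, Cauwet, and Teytaud [11] treat a quadratic loss under a restriction on the step sizes. Friedrich et al. [12] show that recombination helps on one noisy benchmark, relative to a particular mutation-only algorithm. The bounds of Jamieson, Nowak, and Recht [13] and Shamir [14] concern worst-case losses and apply to all algorithms, so they do not distinguish random search from gradient approximation. Measuring the effect of selection by the information it gains is an idea from population genetics [15].

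We prove one inequality that covers every Lipschitz loss, every target set, and every isotropic random search that does not use the directions of its perturbations. It assumes Gaussian noise and dimension at least four, and its constants are universal. Measure progress by the relative entropy of the output direction with respect to a blind sample. At a fixed signal-to-noise ratio, $N$ measurements then yield at most order

- $\log N$ for blind random search;
- $\sqrt N$ for any isotropic random search;
- $N$ for an arbitrary algorithm run in a random coordinate frame.

The first and third bounds are elementary, and the second is the main result. The last two are attained on each smooth loss on the sphere with a nondegenerate average gradient, under the noise and budget conditions of Theorem 2. Neither convexity nor uniqueness of the minimizer is assumed.

The algorithms are defined in Section II. Section III states the assumptions and proves the two theorems. Section IV applies the bound to the photovoltaic model of [2] and to strongly convex losses, and Section V concludes.

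## II. The Algorithms

Let $L$ be a measurable loss on a rotation-invariant domain $\Theta\subseteq\mathbb R^p$, such as a ball, a sphere, or the whole space. Measurements have the form $y(\theta)=L(\theta)+\epsilon$. Write $\theta=\rho\omega$, where $\rho\ge0$ is the radius and the direction $\omega$ lies on the unit sphere $\mathbb S$. Let $\nu$ be the uniform distribution on $\mathbb S$.

An *isotropic random search* is any procedure of the following form.

1. **Initialization:** Choose a radius $\rho_0$ and store the point $\rho_0\omega_0$, where $\omega_0\sim\nu$.
2. **Search step:** Do one of the following.
   - *Measure:* Choose a stored point and obtain one new measurement there.
   - *Perturb:* Choose a stored point $u$, a radius $\rho_v$, and an angle $\alpha_v\in[0,\pi]$. Store $\rho_v\omega_v\in\Theta$, where
   $$\omega_v=\omega_u\cos\alpha_v+\xi_v\sin\alpha_v$$
   and $\xi_v$ is a fresh uniform unit vector orthogonal to $\omega_u$. We call $u$ the parent of $v$.
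3. **Termination:** After finitely many steps and at most $N$ measurements, output a stored point $\hat\theta=\hat\rho\hat\omega$.

Choices may depend on all earlier measurements and choices and on independent randomization. They may not depend otherwise on the directions. The rules may be tailored to $L$.

Any proposal mechanism that commutes with the orthogonal maps of $\mathbb R^p$ has this form: draw the new radius and the angle first, and then $\xi_v$. Examples are blind sampling from a rotation-invariant distribution and adding a spherically symmetric vector to a stored point, with or without projection onto a ball centered at the origin. A fixed starting point is taken as the origin.

With such proposals, the class contains the algorithm of [2], localized random search, simulated annealing, parallel tempering, and evolution strategies without recombination. Any averaging, threshold, sequential test, or step-size rule based on the measurements is allowed. Line searches, recombination, and gradient approximation are excluded, since they reuse directions.

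For comparison, an *unoriented method* is an arbitrary algorithm run in a hidden, uniformly random frame $O\in SO(p)$. It adaptively chooses radii $\rho_i$ and unit vectors $x_i$, measures at $\rho_iOx_i$, and outputs a point with direction $\hat\omega=O\hat x$. The random frame prevents the answer from being built into the algorithm. Every isotropic random search can be realized in this way.

The upper bounds on cost use the following *two-candidate algorithm* on $\Theta=\mathbb S$, with parameters $0<\alpha\le\beta$ and $n$. Start at a uniform point. At each iteration, draw two independent candidates at angle $\beta$ from the current estimate and average $n$ measurements at each. Then move by angle $\alpha$ toward the candidate with the smaller average.

For $\alpha=\beta$ this is an isotropic random search. For $\alpha<\beta$ it is an unoriented method. The partial move is the rescaled mutation of Rechenberg, analyzed by Beyer [16].

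## III. The Square-Root Law and Optimal Rates

Throughout, $p\ge4$. Distances and derivatives on spheres are intrinsic. The letters $c,C$ denote positive universal constants that may change from line to line. Theorem 1 uses A1–A2, and Theorem 2 also uses A3.

**A1** *(Noise).* Each noise term is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of everything generated before it. This noise is admissible in [2], so the limits below also restrict guarantees that are to hold for all sub-Gaussian noise.

**A2** *(Lipschitz loss).* For every radius $\rho$ available in $\Theta$, the function $\omega\mapsto L(\rho\omega)$ is $G$-Lipschitz on $\mathbb S$. A $G$-Lipschitz loss on the unit ball is an example. We set
$$g:=\frac{G}{\sqrt p},\qquad I:=\frac{Ng^2}{\sigma^2}.$$
At a fixed radius, the standard deviation of the loss of a blind sample is at most of order $g$. Thus $I$ is the budget multiplied by a signal-to-noise ratio.

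**A3** *(Smooth loss with nonzero slope).* The domain is $\mathbb S$, the loss is $C^3$, and its first three covariant derivatives have operator norm at most $G$. Moreover, $g\le\sigma$, and for some $b\in(0,1]$,
$$\int\|\nabla L\|\,d\nu\ge bG.$$
Linear losses satisfy the derivative conditions with $b$ independent of $p$. So do quadratic forms with bounded eigenvalues whose empirical variance is bounded away from zero.

Let $\mathrm{KL}(\hat\omega)$ be the relative entropy of the law of $\hat\omega$ with respect to $\nu$. A blind search with uniform directions in effect selects one of at most $N+1$ independent samples. It therefore satisfies $\mathbb P(\hat\omega\in B)\le(N+1)\nu(B)$ and $\mathrm{KL}(\hat\omega)\le\log(N+1)$. The first theorem is the counterpart for the whole class.

**Theorem 1** *(Square-root law).* Suppose A1–A2 hold.

*(i)* There is a universal constant $C_0$ such that, for every isotropic random search and every Borel set $B\subseteq\mathbb S$,
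$$\mathbb P(\hat\omega\in B)\le C_0\,e^{28\sqrt I}\,\nu(B)^{1/25}.\tag{1}$$
Moreover, $\mathrm{KL}(\hat\omega)\le C\sqrt I$.

*(ii)* Every unoriented method satisfies $\mathrm{KL}(\hat\omega)\le I$.

The proof of (i) uses a potential that is large near $B$ and decays under unselected perturbations. Selection can oppose this decay only through the information that measurements carry about ancestors of the measured points. When that information is weighted by the potential, it satisfies a Gronwall inequality.

We use the following standard facts [17, Chaps. 4, 5, and 9]. Consider a round sphere with Ricci curvature $\kappa>0$, its uniform probability measure, and its heat semigroup $P_t=e^{t\Delta}$. Then
$$\|\nabla P_t\varphi\|\le e^{-\kappa t}P_t\|\nabla\varphi\|,\qquad 2t\|\nabla P_t\varphi\|^2\le P_t\varphi^2,\qquad \|P_t\varphi\|_2\le\|\varphi\|_{1+e^{-2\kappa t}}.\tag{2}$$
For a probability density $\varrho$ and a 1-Lipschitz function $\varphi$,
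$$\int\varrho\log\varrho\le\frac1{2\kappa}\int\frac{\|\nabla\varrho\|^2}{\varrho},\qquad \Big|\int\varphi\,(\varrho-1)\Big|^2\le\frac2\kappa\int\varrho\log\varrho.\tag{3}$$
On $\mathbb S$ we have $\kappa=p-2$. The set $\Sigma(\omega,\alpha)$ of points at angle $\alpha\in(0,\pi)$ from $\omega$ is a round sphere with $\kappa=q/\sin^2\alpha$, where $q:=p-3\ge p/4$.

Let $A_\alpha\varphi(\omega)$ be the average of $\varphi$ over $\Sigma(\omega,\alpha)$, and put $\mathcal Dm=m''+(p-2)\cot\alpha\;m'$. For $\varphi\in C^2$, the function $m(\alpha)=A_\alpha\varphi(\omega)$ satisfies Darboux's equation $\mathcal Dm=A_\alpha\Delta\varphi(\omega)$. Finally, for any $C^2$ function $m$ and $0<\beta\le\pi/2$,
$$m'(\beta)=\int_0^\beta\Big(\frac{\sin t}{\sin\beta}\Big)^{p-2}\mathcal Dm(t)\,dt,\qquad \frac{\sin\beta}{p-1}\le\int_0^\beta\Big(\frac{\sin t}{\sin\beta}\Big)^{p-2}dt\le\frac{\tan\beta}{p-1}.\tag{4}$$

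*Proof.*

**Part I: Reductions and the posterior law**

We may assume that exactly $N$ measurements are made. We may also bound the number of stored points by a constant, and later let that constant tend to infinity.

We may further assume that each $L(\rho\,\cdot)$ is smooth. Replacing it by $P_tL(\rho\,\cdot)$ preserves A2, and the change tends to zero uniformly as $t\to0$. The law of the run then converges in total variation, and relative entropy is lower semicontinuous.

Let the *record* $H_n$ consist of the algorithm's own randomization and the first $n$ measurements. It determines the tree of points stored before measurement $n+1$, their radii and angles, and the point $k_{n+1}$ to be measured next. The output is denoted by $k_{N+1}$. Write $v\preceq k$ if $v$ is $k$ or an ancestor of $k$, and set
$$s_v=\sin^2\alpha_v,\qquad L_i(\omega)=L(\rho_{k_i}\omega),\qquad \phi_i(\omega)=e^{-(y_i-L_i(\omega))^2/(2\sigma^2)}.$$

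On a fixed tree, the *prior* is the Markov law in which $\omega_0\sim\nu$ and each child $\omega_v$ is uniform on $\Sigma(\omega_u,\alpha_v)$. Let $\mathbb Q$ be the law of the run when measurement $i$ is replaced by $\int L_i\,d\nu+\epsilon_i$. Under $\mathbb Q$, the directions follow the prior given $H_n$. Under $\mathbb P$, by Bayes' formula, they follow the prior reweighted by $\prod_{i\le n}\phi_i(\omega_{k_i})$.

Since $|L_i-\int L_i\,d\nu|\le2G$, each factor of $d\mathbb P/d\mathbb Q$ has conditional second moment at most $e^{4G^2/\sigma^2}$. Hence
$$\|d\mathbb P/d\mathbb Q\|_{L^2(\mathbb Q)}\le e^{2pI}.\tag{5}$$

**Part II: The bound for unoriented methods**

Given the final record of an unoriented method, the frame $O$ has density proportional to $\prod_i\phi_i(Ox_i)$. Let $\varrho$ be the resulting conditional density of $\hat\omega$.

The generators $\Omega$ of rotations in the coordinate planes satisfy $\sum_\Omega(\Omega\varphi)^2=\|\nabla\varphi\|^2$. Differentiating along $O\mapsto e^{t\Omega}O$ shows that $\Omega\log\varrho(\hat\omega)$ is the conditional expectation, given the record and $\hat\omega$, of
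$$\sigma^{-2}\sum_{i\le N}\epsilon_i\,\Omega L_i(Ox_i).$$
The summands are martingale differences, so
$$\mathbb E\int\frac{\|\nabla\varrho\|^2}{\varrho}\,d\nu\le\frac{NG^2}{\sigma^2}=pI.$$
Now (3) and convexity of relative entropy give $\mathrm{KL}(\hat\omega)\le pI/(2p-4)\le I$. This proves (ii).

Integration by parts and Cauchy–Schwarz also give $|\mathbb E\Delta\varphi(\hat\omega)|\le\sqrt{pI}\sup\|\nabla\varphi\|$. Apply this to $P_t\chi$, where $\chi$ is smooth and $0\le\chi\le1$, and integrate in $t$ using (2). The result is
$$|\mathbb EP_t\chi(\hat\omega)-\mathbb E\chi(\hat\omega)|\le\sqrt{2tpI}.\tag{6}$$

**Part III: A potential for the target set**

Let $D\ge700(1+\sqrt I)$, and let $B$ be compact with $\nu(B)\le e^{-D}$. Choose a smooth even function $\chi$ with $1_B\le\chi\le1$ and $\int\chi\,d\nu\le4e^{-D}$. Put
$$R=(1-\Delta/q)^{-1}=\int_0^\infty e^{-t}P_{t/q}\,dt,\qquad K=D^2e^{-D/9}.$$
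We construct a positive even $C^2$ function $f$ such that
$$f^2\ge R\chi,\qquad \|f\|_2\le3e^{-D/8},\tag{7}$$
and, for every $\alpha\in[0,\pi]$ with $s=\sin^2\alpha$,
$$e^{Ds/384}(A_\alpha f^2)^{1/2}\le e^{-s}f+Ks.\tag{8}$$

Suppose $\varphi$ vanishes outside a set of measure at most $e^{-D/2}$. By (2) and Hölder's inequality, $\|P_{t/q}\varphi\|_2\le e^{-(D/4)\tanh t}\|\varphi\|_2$. Since $\tanh t\ge1-e^{-t}$, it follows that $\|R\varphi\|_2\le(4/D)\|\varphi\|_2$.

Set $a=4e^{-D/4}$, $h_0=0$, and
$$h_{j+1}=R\big[\chi+\tfrac D8(h_j-a)_+\big].$$
This sequence is increasing. If $\|h_j\|_2\le4e^{-D/2}$, then $\nu(h_j>a)\le e^{-D/2}$, and so
$$\|h_{j+1}\|_2\le2e^{-D/2}+\tfrac12\|h_j\|_2\le4e^{-D/2}.$$
The $L^2$ limit $h$ solves $h-\Delta h/q=\chi+\frac D8(h-a)_+$. It is even, and it is $C^2$ by elliptic regularity.

Let $F=h+a$ and $f=\sqrt F$. Then (7) holds. With $\Gamma=qD/16$, the equation for $h$ gives
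$$\Delta F\le q\big[F-\tfrac D8(F-2a)\big]\le-\Gamma F+4a\Gamma.$$

By evenness, it suffices to prove (8) for $\alpha\le\pi/2$. Fix $\omega$ and let $\psi(t)=A_tF(\omega)-aD\sin^2t$. Darboux's equation yields
$$\mathcal D\psi+\Gamma\psi\le a\big[4\Gamma-D(2p-2-2p\sin^2t)-\Gamma D\sin^2t\big]\le0,$$
because the bracket is affine in $\sin^2t$ and negative at both $0$ and $1$. Suppose $\psi(\alpha)>0$. There are two cases.

If $\psi>0$ on $[0,\alpha]$, then (4) shows that $\psi$ decreases there. A second use of (4) gives
$$\psi'(\beta)\le-\frac{\Gamma\sin\beta}{p-1}\,\psi(\beta)\le-\frac{D}{48}\sin\beta\;\psi(\beta).$$
Since $1-\cos\alpha\ge s/2$, we obtain $\psi(\alpha)\le e^{-Ds/96}F(\omega)$.

Otherwise, let $\alpha_0$ be the last zero of $\psi$ before $\alpha$. On $[0,\alpha_0]$ we have $\psi\ge-aDs$. Also $\sin t/\sin\beta\le e^{-(\beta-t)^2/2}$ for $t\le\beta\le\pi/2$, because $\log\sin$ is increasing there with second derivative at most $-1$. Hence (4) gives
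$$\psi(\alpha)\le\Gamma aDs\int_{\alpha_0}^{\alpha}\!\int_0^{\alpha_0}e^{-(p-2)(\beta-t)^2/2}\,dt\,d\beta\le\frac{\Gamma aDs}{p-2}\le\frac{aD^2s}{16}.$$

In all cases, including $\psi(\alpha)\le0$, we have $A_\alpha F\le e^{-Ds/96}F+aD^2s$. Using $\sqrt{x^2+y}\le x+y/(2x)$ and $f\ge2e^{-D/8}$,
$$(A_\alpha f^2)^{1/2}\le e^{-Ds/192}f+D^2e^{-D/8+D/192}s.$$
Multiplying by $e^{Ds/384}$ proves (8), since $D\ge384$ and $\frac18-\frac1{192}-\frac1{384}>\frac19$.

**Part IV: One perturbation under selection**

Put $\lambda=qD/192$. Fix $\Sigma=\Sigma(\omega,\alpha)$ with $s=\sin^2\alpha>0$. In this part, integrals, gradients, and $P_t$ refer to $\Sigma$, and $\kappa=q/s$. Define
$$f_t=(P_tf^2)^{1/2},\qquad \gamma(t)=\frac{\lambda(1-e^{-2\kappa t})}{2\kappa},\qquad w=\int_0^\infty e^{\gamma(t)-2\kappa t}P_tf_t\,dt.$$
Note that $\gamma(\infty)=Ds/384$. We claim that every smooth positive probability density $\ell$ on $\Sigma$ satisfies
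$$\int\big[f+w\,(\lambda-\|\nabla\log\ell\|^2)\big]\ell\;\le\;e^{-s}f(\omega)+Ks.\tag{9}$$
It is essential below that the weight $w$ does not depend on $\ell$.

Let $\ell_t=P_t\ell$ and $\Phi(t)=\int f_t\ell_t=\int(P_tf_t)\ell$. We have $\partial_tf_t=\Delta f_t+\|\nabla f_t\|^2/f_t$. Integrating by parts and completing the square,
$$\Phi'(t)=\int\Big[\frac{\ell_t\|\nabla f_t\|^2}{f_t}-2\langle\nabla f_t,\nabla\ell_t\rangle\Big]\ge-\int f_t\frac{\|\nabla\ell_t\|^2}{\ell_t}.$$
By (2) and Cauchy–Schwarz, $\|\nabla\ell_t\|^2/\ell_t\le e^{-2\kappa t}P_t(\|\nabla\ell\|^2/\ell)$. Therefore
$$(e^{\gamma}\Phi)'(t)\ge e^{\gamma(t)-2\kappa t}\int(P_tf_t)\,(\lambda-\|\nabla\log\ell\|^2)\,\ell.$$
Integrate over $t\ge0$. Since $\Phi(\infty)=(A_\alpha f^2(\omega))^{1/2}$, inequality (8) gives (9).

Also, $\|P_tf_t\|_{L^2(\Sigma)}\le\|f\|_{L^2(\Sigma)}$, so
$$\lambda\|w\|_{L^2(\Sigma)}\le(e^{Ds/384}-1)\|f\|_{L^2(\Sigma)}\le s\,e^{D/384}\|f\|_{L^2(\Sigma)}.\tag{10}$$

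For a stored point $v\ne0$ with parent $u$, let $w_v$ be the value at $\omega_v$ of the weight constructed on $\Sigma(\omega_u,\alpha_v)$. If $s_v=0$, set $w_v=0$. Thus $w_v$ is fixed when $v$ is created.

**Part V: Information about ancestors**

Fix $H_n$. Let $\ell_v(\omega)$ be the prior expectation of $\prod_{i\le n,\,v\preceq k_i}\phi_i(\omega_{k_i})$ given $\omega_v=\omega$. Under $\mathbb P$, given $H_n$ and $\omega_u$, the density of $\omega_v$ on $\Sigma(\omega_u,\alpha_v)$ is proportional to $\ell_v$. Moreover,
$$\ell_v=\prod_{i\le n,\;k_i=v}\phi_i\prod_{v'\text{ child of }v}A_{\alpha_{v'}}\ell_{v'}.\tag{11}$$

For a tangent vector $\delta$ at $\omega_u$, the rotation generator $\delta\omega_u^\top-\omega_u\delta^\top$ moves $\omega_u$ with velocity $\delta$. It moves $\omega_v$ with velocity
$$J_v\delta:=\langle\omega_u,\omega_v\rangle\delta-\langle\delta,\omega_v\rangle\omega_u,\qquad \|J_v\delta\|^2=(1-s_v)\|\delta\|^2+s_v\langle\delta,\xi_v\rangle^2.\tag{12}$$
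Since $A_\alpha$ commutes with rotations, $\nabla A_{\alpha_v}\ell_v(\omega_u)$ is the prior average of $J_v^\top\nabla\ell_v(\omega_v)$. Equivalently, $\nabla\log A_{\alpha_v}\ell_v(\omega_u)$ is the posterior average of $J_v^\top\nabla\log\ell_v(\omega_v)$.

Let $J_{v,k}$ be the product of these maps along the path from $v$ to a descendant $k$, with $J_{v,v}$ the identity. By (12), $\|J_{v,k}\|\le1$. Induction from the leaves in (11) gives
$$\nabla\log\ell_v(\omega_v)=\mathbb E[S_{v,n}\mid H_n,\omega_u,\omega_v],\qquad S_{v,n}:=\frac1{\sigma^2}\sum_{i\le n,\;v\preceq k_i}\epsilon_i\,J_{v,k_i}^\top\nabla L_i(\omega_{k_i}).$$
The gradient on $\Sigma$ is a projection of the gradient on $\mathbb S$. Hence (9) and Jensen's inequality imply
$$\mathbb E[f(\omega_v)+\lambda w_v\mid H_n]\le e^{-s_v}\mathbb E[f(\omega_u)\mid H_n]+Ks_v+\mathbb E[w_v\|S_{v,n}\|^2\mid H_n].\tag{13}$$
This also holds when $s_v=0$, because $f$ is even.

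Define the weighted information
$$M_n=\mathbb E\sum_{v\ne0}w_v\|S_{v,n}\|^2,\qquad M_0=0.$$
Points created after measurement $n$ have $S_{v,n}=0$. The noise $\epsilon_{n+1}$ is independent of all directions and measurements that precede it. Expanding the square therefore gives
$$M_{n+1}-M_n\le\frac{G^2}{\sigma^2}\,\mathbb E\sum_{0\ne v\preceq k_{n+1}}w_v\|J_{v,k_{n+1}}\|^2.\tag{14}$$

**Part VI: Distant ancestors contribute little**

Write $k=k_{n+1}$. For $v\preceq k$, let $d_v$ be the sum of $s_{v'}$ over the points $v'$ after $v$ on the path to $k$. Set
$$\Lambda=80I+40,\qquad W_v=e^{-d_v/\Lambda}.$$
These quantities are determined by $H_n$. The intervals $[d_v,d_v+s_v)$ are disjoint and have length at most one. We claim that, with sums over $0\ne v\preceq k$,
$$\mathbb E\sum w_v\|J_{v,k}\|^2\le4\,\mathbb E\sum W_vw_v+K/\lambda.\tag{15}$$

Let $E_v$ be the event $\|J_{v,k}\|^2>4W_v$. It is empty unless $d_v>\Lambda$. Work under $\mathbb Q$, given $H_n$, $\omega_u$, and $\omega_v$. For a fixed unit tangent vector $\delta$, (12) gives
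$$\|J_{v,k}\delta\|^2\le\exp\Big(-d_v+\sum_{v'}s_{v'}U_{v'}^2\Big).$$
Here the $U_{v'}$ are independent, and each is distributed as one coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

The even moments of $\sqrt{p-1}\,U$ are at most those of a standard normal variable. Thus the expectation of $e^{(p-1)sU^2/4}$ is at most $(1-s/2)^{-1/2}\le e^{0.35s}$ for $0\le s\le1$. By Markov's inequality, the sum in the exponent exceeds $3d_v/4$ with probability at most
$$e^{-[3(p-1)/16-0.35]d_v}\le e^{-pd_v/20}.$$

Take a $\frac12$-net of the unit tangent vectors with at most $5^p$ elements. The operator norm is at most twice the maximum over this net. Since $\Lambda\ge4$, the conditional probability of $E_v$ is at most $5^pe^{-pd_v/20}$.

Under $\mathbb Q$, the direction $\omega_u$ is uniform given $H_n$. By (7) and (10),
$$\lambda\|w_v1_{E_v}\|_{L^2(\mathbb Q\mid H_n)}\le3s_v\,e^{-D/9}\,5^{p/2}e^{-pd_v/40}.$$
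Comparison with an integral gives $\sum_{d_v>\Lambda}s_ve^{-pd_v/40}\le12e^{-p\Lambda/40}$. Minkowski's inequality, Cauchy–Schwarz, and (5) now yield
$$\lambda\,\mathbb E\sum w_v1_{E_v}\le36e^{-D/9}\,e^{2pI}\,5^{p/2}e^{-p(2I+1)}\le K.$$
Together with $\|J_{v,k}\|\le1$, this proves (15).

**Part VII: Summation along the ancestry**

Multiply (13) by $W_v$ and sum over $0\ne v\preceq k$. Since $W_ve^{-s_v}\le W_u$, the potential terms telescope. Also $\sum W_vs_v\le3\Lambda$ and $\mathbb Ef(\omega_0)\le\|f\|_2\le K$. For $0\le n\le N$ we obtain
$$\mathbb Ef(\omega_{k_{n+1}})+\lambda\,\mathbb E\sum W_vw_v\le4K\Lambda+M_n.\tag{16}$$
Combining (14), (15), and (16),
$$M_{n+1}-M_n\le\frac{5G^2}{\sigma^2\lambda}\,(4K\Lambda+M_n).$$
Iterate this inequality and apply (16) with $n=N$. Since $4\Lambda\le D^2$ and $5pI/\lambda\le3840I/D\le D/100$,
$$\mathbb Ef(\hat\omega)\le4K\Lambda\,e^{5pI/\lambda}\le D^4e^{-D/10}.\tag{17}$$

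**Part VIII: From the potential to the probability**

Let $t=e^{-D/10}$ and $\bar\chi=t^{-1}\int_0^tP_{x/q}\chi\,dx$. We have $0\le\bar\chi\le1$, and (7) gives $f^2\ge t\bar\chi/e$. Hence $\bar\chi\le\sqrt{e/t}\,f$. By (6) and (17),
$$\mathbb P(\hat\omega\in B)\le\mathbb E\bar\chi(\hat\omega)+\sqrt{8tI}\le(2D^4+D)e^{-D/20}\le Ce^{-D/25}.$$
Inner regularity extends this to Borel sets. This proves (1) when $\log(1/\nu(B))\ge700(1+\sqrt I)$. In the remaining case, the right side of (1) is at least one once $C_0\ge e^{28}$.

Finally, let $\varrho$ now denote the unconditional density of $\hat\omega$. The set $\{\varrho>e^x\}$ has measure at most $e^{-x}$, so (1) gives
$$\mathrm{KL}(\hat\omega)\le\int_0^\infty\min\{1,\,C_0e^{28\sqrt I-x/25}\}\,dx\le C(1+\sqrt I).$$
For $I\le1$, use (ii) instead. $\blacksquare$

Because the constants do not depend on the dimension, the law extends to other sampling distributions. Suppose blind samples are generated as $\Psi(Z)$, where $Z$ is standard normal in $\mathbb R^m$, $m\ge1$, and $\Psi$ is a measurable map into an arbitrary domain. Uniform sampling on a box is an example.

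Consider a search as in Section II that stores hidden codes $z_v$. The code $z_0$ is standard normal, and a perturbation produces $z_v=z_u\cos\alpha_v+Z_v\sin\alpha_v$ with a fresh standard normal $Z_v$. Measurements and the output are taken at the points $\Psi(z_v)$. The choice $\alpha_v=\pi/2$ gives a blind sample.

**Corollary 1** *(General sampling distributions).* Suppose A1 holds and $L\circ\Psi$ is $g$-Lipschitz. Every search of this form satisfies, for every measurable $B$,
$$\mathbb P(\hat\theta\in B)\le C_0\,e^{28g\sqrt N/\sigma}\;\mathbb P(\Psi(Z)\in B)^{1/25}.$$

*Proof.* Let $\Pi$ be the projection of $\mathbb R^d$ onto its first $m$ coordinates. Apply Theorem 1 in dimension $d$ to the loss $\omega\mapsto L(\Psi(\sqrt d\,\Pi\omega))$. Here $G=g\sqrt d$, so $I=Ng^2/\sigma^2$.

Condition on the past, and write $z=\sqrt d\,\Pi\omega_u$. Then $\sqrt d\,\Pi\xi_v$ has the law of $(\mathrm{Id}-zz^\top/d)^{1/2}\sqrt d\,\zeta$, where $\zeta$ consists of $m$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$. As $d\to\infty$, this law tends to the standard normal in total variation, locally uniformly in $z$. The law of $\sqrt d\,\Pi\omega_0$ has the same limit. Hence runs with a bounded number of steps converge in total variation, and truncation handles the general case. $\blacksquare$

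In particular, let $V(\eta)$ be the probability that one blind sample is within $\eta$ of the minimum loss. This is the quantity in Assumption A4(ii) of [2]. Once $V(\eta)$ is below a universal constant, reaching that accuracy with probability one half requires
$$N\ge c\,(\sigma/g)^2\log^2\big(1/V(\eta)\big).$$

The next theorem shows that the square root is the correct order on each loss satisfying A3. Define the *gain* of a method as $\int L\,d\nu-\mathbb EL(\hat\omega)$. Let $\mathcal G_{\rm rs}$ and $\mathcal G_{\rm un}$ be the suprema of the gain over isotropic random searches and over unoriented methods, respectively, with $N$ measurements.

**Theorem 2** *(Optimal rates for each smooth loss).* Suppose A1–A3 hold. There are constants $c_b,C_b>0$, depending only on $b$, with the following properties.

*(i) Random search.* If $C_b\le I\le c_bp^2$, then
$$c_b\,g\,I^{1/4}\le\mathcal G_{\rm rs}\le C\,g\,I^{1/4}.$$

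*(ii) Unoriented methods.* If $C_b\le I\le c_bp$, then
$$c_b\,g\,I^{1/2}\le\mathcal G_{\rm un}\le C\,g\,I^{1/2}.$$

The two-candidate algorithm attains both lower bounds. Its output satisfies $\mathrm{KL}(\hat\omega)\ge c_b\sqrt I$ in case (i) and $\mathrm{KL}(\hat\omega)\ge c_bI$ in case (ii).

*Proof.* Set $z=CI^{1/4}$ in case (i) and $z=CI^{1/2}$ in case (ii). By (3) and Theorem 1, for $C$ large enough, every method of the relevant class and every 1-Lipschitz $\varphi$ satisfy
$$\Big|\mathbb E\varphi(\hat\omega)-\int\varphi\,d\nu\Big|\le2\sqrt{\mathrm{KL}(\hat\omega)/p}\le z/\sqrt p.\tag{18}$$
Taking $\varphi=L/G$ proves the upper bounds. It also shows that the lower bounds on the gain imply those on $\mathrm{KL}(\hat\omega)$, after decreasing $c_b$.

By the choice of $c_b$ and $C_b$, we may assume $3\le z\le b\sqrt p/2$. Run the two-candidate algorithm for $\lfloor N/(2n)\rfloor$ iterations with
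$$\alpha=\frac{b}{150z},\qquad \beta=\begin{cases}\alpha&\text{in case (i)},\\ b/150&\text{in case (ii)},\end{cases}\qquad n=\Big\lceil\Big(\frac{75\sigma}{bg\beta}\Big)^2\Big\rceil.$$
Each iterate $\omega$ is the output of a method of the same class with at most $N$ measurements. Thus (18) applies to it, and we use this twice.

First, $\|\nabla L\|$ is $G$-Lipschitz, so $\mathbb E\|\nabla L(\omega)\|\ge bG/2$.

Second, $\Delta L$ is $(p-1)G$-Lipschitz, and by (12) the operators $A_t$ do not increase Lipschitz constants. Darboux's equation and (4) show that $A_\alpha L-L$ has Lipschitz constant at most $G\int_0^\alpha\tan t\,dt\le G\alpha^2$. Its mean under $\nu$ is zero, so
$$\mathbb E[A_\alpha L(\omega)-L(\omega)]\le zg\alpha^2.$$

For a uniform unit tangent vector $\xi$ and $t\in\{\alpha,\beta\}$, write
$$L(\omega\cos t+\xi\sin t)=A_tL(\omega)+X\sin t+r_t(\xi),\qquad X=\langle\nabla L(\omega),\xi\rangle.$$
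The remainder has mean zero in $\xi$. Its derivative in a unit direction $\eta$ orthogonal to $\omega$ and $\xi$ is
$$\sin t\;\langle\nabla L(\omega\cos t+\xi\sin t)-\nabla L(\omega),\eta\rangle,$$
which is at most $Gt^2$ in absolute value. The sphere of unit tangent vectors has spectral gap $p-2$, so the Poincaré inequality gives $\mathbb E|r_t|\le\sqrt2\,gt^2$.

Let $X_1,X_2$ correspond to the two candidates. Each has conditional mean zero and conditional mean absolute value at least $\sqrt{2/(\pi p)}\,\|\nabla L(\omega)\|$. Hence
$$\mathbb E\min(X_1,X_2)=-\tfrac12\mathbb E|X_1-X_2|\le-\tfrac12\mathbb E|X_1|\le-bg/6.$$
If candidate $j$ is selected and $\bar\epsilon_1,\bar\epsilon_2$ are the noise averages, then
$$X_j\le\min(X_1,X_2)+\frac{|r_\beta(\xi_1)|+|r_\beta(\xi_2)|+|\bar\epsilon_1-\bar\epsilon_2|}{\sin\beta}.$$
Consequently,
$$\mathbb EX_j\le-\frac{bg}6+6g\beta+\frac{3\sigma}{\beta\sqrt n}\le-\frac{bg}{12}.$$
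The expected change of the loss in one iteration is therefore at most
$$zg\alpha^2+3g\alpha^2-\frac{bg}{12}\sin\alpha\le2zg\alpha^2-\frac{bg\alpha}{24}\le-\frac{bg\alpha}{40}.$$

Since $g\le\sigma$, we have $N/(2n)\ge cb^2\beta^2I$. This is at least one when $C_b$ is large. The total gain is thus at least $cb^4\beta^2gI/z$. That quantity has order $b^6gI^{1/4}$ in case (i) and $b^6gI^{1/2}$ in case (ii). $\blacksquare$

## IV. Examples

We give two analytical applications. The constants in Theorem 1 are not optimized, so these describe orders of growth.

Let $\theta^*\ne0$ and $0<\delta<1$. The points within $\delta\|\theta^*\|$ of $\theta^*$ have directions in a cap of angular radius $\arcsin\delta$. Substituting $\sin t=\delta\sin t'$ in $\int\sin^{p-2}t\,dt$ shows that this cap has measure at most $\delta^{p-1}$. Under A1–A2, every isotropic random search therefore satisfies
$$\mathbb P\big(\|\hat\theta-\theta^*\|\le\delta\|\theta^*\|\big)\le C_0\,e^{28\sqrt I}\,\delta^{(p-1)/25}.\tag{19}$$

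### A. The photovoltaic model

*Model.* The example in [2] has Gaussian noise and the loss
$$L(\theta)=\min\{\|\theta-\theta^*\|^2,\ \tfrac14+\|\theta+\theta^*\|^2\}$$
on the unit ball, with $\|\theta^*\|=\frac12$. We start the search at the center or at a blind sample.

*Assumption check.* At radius $\rho$, each branch is affine in $\omega$ with slope $2\rho\|\theta^*\|\le1$. Hence A2 holds with $G=1$.

*Consequence.* Take $\delta=\frac12$ in (19). For $p$ above a universal constant, coming within $\frac14$ of $\theta^*$ with probability one half requires $N\ge c\sigma^2p^3$. No threshold, cooling schedule, or population size avoids this within the class.

### B. Strongly convex losses

*Model.* Following the idea of the construction in [14], put $r^2=\min\{1,\sigma p^{3/2}/\sqrt N\}$ and define, on $\mathbb R^p$,
$$L(\theta)=\frac{\|\theta\|^2}{2}-\frac{r\theta_1}{8(1+\|\theta\|^2/r^2)}.$$

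*Assumption check.* With $u=(1+\|x\|^2)^{-1}$, the Hessian of $x_1u$ has norm at most $6\|x\|u^2+8\|x\|^3u^3\le4$. The eigenvalues of $\nabla^2L$ therefore lie in $[\frac12,\frac32]$. Since $\|\nabla L(0)\|=r/8$, we have $r/12\le\|\theta^*\|\le r/4$. Assumption A2 holds with $G=r^2/16$, so $28\sqrt I\le2p$.

*Consequence.* For a small universal $\delta$, the right side of (19) is at most $\frac12$ for all $p\ge4$. By strong convexity, under A1 every isotropic random search has
$$\mathbb E[L(\hat\theta)-L(\theta^*)]\ge c\min\{1,\ \sigma p^{3/2}/\sqrt N\}$$
on this loss. The loss depends on $N$, so this is a worst-case bound. At unit noise level, the worst-case rate of unrestricted algorithms on smooth strongly convex losses is $p/\sqrt N$ [14].

## V. Conclusions

Under Gaussian noise, the information that an isotropic random search gains on a Lipschitz loss grows at most as the square root of the number of measurements. This holds for every target set and every rule for averaging and acceptance, so it limits in advance the isotropic local and annealing versions of the algorithm in [2]. On each loss satisfying A3, and within the budget range of Theorem 2, comparing two averaged candidates attains the limit up to constants. Moving only part of the way toward the better candidate reduces the cost of a gain $zg$ from order $z^4\sigma^2/g^2$ to order $z^2\sigma^2/g^2$.

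We have shown sharpness only for $I$ up to order $p^2$, and the theorems do not determine the rate for a fixed loss as $N\to\infty$. That regime, the optimal constants, and proposals that change a few hidden coordinates at a time are left for future work.
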